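# Noise-Resilient Least Square Calibration for Peer Reviews

Claude

*Autonomous unpublished manuscript*

## Abstract

Least square calibration (LSC) fits a scoring function to every reviewer and a quality to every paper. Its known recovery guarantee requires linear scoring functions and no noise. This paper asks which assignments allow calibration with noise and with nonlinear scoring functions. We assume bounded loads, independent qualities with bounded densities, and true scoring functions from a compact analytic family. Each reviewer's scores are corrected by a polynomial with $p$ coefficients and with slope bounded above and below. Call a sequence of assignments *resilient* if every fit that is accurate on most reviews puts most reviewers on a common scale, with error proportional to the noise and the residual, uniformly in the size of the conference.

We introduce a combinatorial condition, *$p$-expansion*, and show that it is necessary for resilience. It is also sufficient when the assignments have few short cycles or at most two reviews per paper, and $(p+1)$-expansion is always sufficient. As a consequence, random assignments with $d$ reviews per paper and $k$ papers per reviewer are resilient exactly when $d(k-p)>k$. Above this threshold, LSC recovers all but any fixed fraction of the qualities, up to a common monotone transformation, with error linear in the noise and in the mis-specification of the hypothesis class.

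## 1 Introduction

Reviewers use rating scales differently, so a conference must put their scores on a common scale before comparing papers. It has little data for doing so. Each reviewer sees a handful of papers, and two typical reviewers are linked only through a long chain of others. An error at one link may be amplified at the next. A flexible model of the reviewers may also explain the scores well without calibrating anything.

Earlier work handles this difficulty in two ways. One line assumes additive biases or linear scoring functions [5, 10, 11]. For additive biases, least squares is a Laplacian system whose sensitivity is governed by a spectral gap. Another line allows arbitrary monotone scoring functions and asks when scores are more useful than rankings [13]. Between them lies the *least square calibration* framework of Tan, Wu, Bei and Xu [12], which accepts a hypothesis class of scoring functions as prior knowledge. For linear functions without noise, they characterize the review graphs that guarantee perfect recovery by a property called double connectivity.

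For noisy scores, nonlinear classes and mis-specified prior knowledge, the evidence in [12] that LSC recovers the qualities is experimental. That work also leaves open when a class is so broad that it overfits. To our knowledge, even for linear functions, no error bound for LSC was known that stays useful as the conference grows while the loads remain fixed.

**Summary of Contributions.** We work with bounded loads, independent qualities of bounded density, and scoring functions from a compact analytic family. Corrections are polynomials with $p$ coefficients and two-sided slope bounds. The noise may be adversarial, and the hypothesis class may be mis-specified.

Our main result (Theorem 3.2) reduces stability under noise to counting. Split the reviewers into groups, none of which contains almost everyone. Each group has $p$ parameters to choose, and each item shared between groups imposes constraints. Resilience requires the constraints to outnumber the parameters by a margin linear in the number of items. This condition is also sufficient if there are few short cycles or at most two reviews per item. For arbitrary bounded-load assignments it is sufficient with $p+1$ in place of $p$. We do not close this gap of one.

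On resilient assignments, the error of LSC on most items is at most a constant times the noise plus the training residual (Theorem 3.5). A small residual therefore cannot be the result of overfitting. For random regular assignments, resilience has the sharp threshold $d(k-p)>k$ (Theorem 3.6). With three reviews per paper, linear calibration becomes resilient at four papers per reviewer, and quadratic calibration at five. Our constants do not depend on the size of the conference or on the noise level, but they are large.

## 2 Problem Formulation

**Assignments.** There are $N$ items and $M$ reviewers. Reviewer $j$ reviews a set $I_j$ of between $1$ and $k$ items, and item $i$ has a set $J_i$ of between $1$ and $d$ reviewers, where $d\ge2$. Hence $N/k\le M\le dN$.

The *review graph* joins two reviewers who share an item. A set of reviewers is *connected* if it induces a connected subgraph, and it *meets* item $i$ if it intersects $J_i$. Distances and cycles refer to the bipartite *incidence graph* of items and reviewers.

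A *design* is a set of assignments with common bounds $d,k$ and unbounded $N$. Asymptotic statements refer to $N\to\infty$, uniformly over the design. A design has *few short cycles* if, for each fixed $\ell$, only $o(N)$ items lie on cycles of length at most $\ell$.

**Scoring Functions and Score Generation.** The qualities $x_1,\dots,x_N\in[0,1]$ are independent with densities at most $\kappa$. Their distributions may differ and may depend on the assignment. As in [12], the score of review $(i,j)$ is
$$y_{ij}=f_j(x_i+\xi_{ij}).$$
The noise $\xi_{ij}$ is arbitrary subject to $x_i+\xi_{ij}\in[0,1]$, and it may depend on all the qualities.

The functions $f_j$ are fixed before the qualities are drawn. They are arbitrary members of a *compact analytic family* $\mathcal F=\{f(\cdot\,;\theta):\theta\in\Theta\}$. This means that $\Theta$ is a compact subset of a Euclidean space, and that $f(t;\theta)$ is real-analytic with $\partial_tf>0$ near $[0,1]\times\Theta$. One example is the set of polynomials of bounded degree with bounded coefficients and slope bounded below by a positive constant. Let $Y$ be a compact interval containing all possible scores.

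**Least Square Calibration.** Fix $p\ge2$ and $\Lambda>1$. Let $\mathcal H_p$ be the set of polynomials $g$ of degree less than $p$ with $1/\Lambda\le g'\le\Lambda$ on $Y$. A *fit* consists of corrections $g_j\in\mathcal H_p$ and estimated qualities $z_i\in\mathbb R$. We study the convex program
$$\min_{g,z}\ \sum_{j}\sum_{i\in I_j}\big(g_j(y_{ij})-z_i\big)^2\qquad\text{s.t. } g_j\in\mathcal H_p\ \text{ for all } j. \tag{1}$$
This is LSC for the hypothesis class of inverses of members of $\mathcal H_p$. For $p=2$ these are the linear scoring functions with slopes in $[1/\Lambda,\Lambda]$. We do not assume that the true functions belong to this class.

**Design Goal.** After correction, reviewer $j$ uses the scale $h_j=g_j\circ f_j$. Calibration succeeds when these scales agree. Write $\|\cdot\|$ for the supremum norm on $[0,1]$. A review is *$\rho$-good* for a fit if $|\xi_{ij}|\le\rho$ and $|g_j(y_{ij})-z_i|\le\rho$.

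**Definition 2.1 (Resilience).** A design is *$p$-resilient* if for all $\mathcal F,Y,\kappa,\Lambda$ and $\delta>0$ there are $\eta,C>0$ such that the following holds with probability $1-o(1)$ over the qualities, uniformly in the scoring functions and quality distributions. For every noise vector, every fit and every $\rho\ge0$, if all but $\eta N$ reviews are $\rho$-good, then some set of at least $(1-\delta)M$ reviewers satisfies
$$\|h_j-h_{j'}\|\le C\rho\quad\text{for all } j,j'\text{ in the set}.$$

The exceptional reviews may be missing, corrupted or badly fitted.

## 3 When Is Calibration Resilient to Noise?

### 3.1 A Combinatorial Criterion

Let $\mathcal P$ be a collection of disjoint nonempty sets of reviewers, and let $c_i(\mathcal P)$ be the number of them that meet item $i$. If each set uses one scale, agreement on item $i$ imposes $(c_i(\mathcal P)-1)_+$ constraints. For a set $T$ of items, put
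$$e_T(\mathcal P)=\sum_{i\in T}(c_i(\mathcal P)-1)_+,\qquad e(\mathcal P)=e_{[N]}(\mathcal P).$$

**Definition 3.1 (Expansion).** The *$q$-surplus* of a partition $\mathcal P$ of the reviewers is
$$s_q(\mathcal P)=e(\mathcal P)-q(|\mathcal P|-1).$$
A design is *$q$-expanding* if for every $\delta>0$ there is $\eta>0$ such that, for large $N$, every partition whose parts all have fewer than $(1-\delta)M$ reviewers satisfies $s_q(\mathcal P)\ge\eta N$.

For $q=0$ this is ordinary expansion of linear-size sets. The condition becomes stronger as $q$ grows.

**Theorem 3.2.** *Let $p\ge2$, and consider the model of Section 2.*

*(a) Every $p$-resilient design is $p$-expanding.*

*(b) A design with few short cycles, or with $d=2$, is $p$-resilient if and only if it is $p$-expanding.*

*(c) Every $(p+1)$-expanding design is $p$-resilient.*

*In the sufficiency statements, the failure probability is at most $e^{-N}$ for large $N$.*

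*Proof Sketch.* The full proof is in Appendix A.1. Suppose that an accurate fit fails to align the reviewers. We first round it to clusters of reviewers with nearly equal scales, so that adjacent clusters mostly have very different scales. Using expansion, we then hold out a linear number of items lying between clusters, while keeping enough other items to link those clusters algebraically.

A determinant estimate shows that the approximate solutions on the retained items lie near a subspace of dimension $\varepsilon N$. This subspace does not depend on the held-out qualities. Two different scales rarely agree at a fresh random quality, and the subspace is too small to arrange so many coincidences. The resulting probability survives a union bound over all clusterings.

For necessity, a partition without linear surplus yields a misaligned fit that is exact on all but $o(N)$ items. ∎

**Remark 3.3.** Double connectivity is neither sufficient nor necessary for resilience. The chain $I_j=\{j,\dots,j+k-1\}$ with $k\ge3$ is doubly connected. Yet with identity scoring functions and no noise, the misaligned fit $g_j(y)=y+j/N$, $z_i=x_i+i/N$ has all residuals below $k/N$. Conversely, in the resilient random assignments of Theorem 3.6, no two reviewers share two items with probability bounded away from zero [15].

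**Remark 3.4.** Some assumption on the qualities is needed, as a rescaling of the construction in [12] shows. Let $d=2$, let every $f_j$ be the identity, and spread numbers $a_j$ evenly over $[0,1]$. If the item shared by $j$ and $j'$ has quality $(a_j+a_{j'})/2$, then $g_j(y)=(1+a_j)y-a_j^2/2$ fits the noiseless scores exactly.

### 3.2 Recovering Qualities with LSC

Let $\sigma$ be the root mean square of the noise over all reviews. Let $\hat\rho$ be the root mean square residual of an optimal solution $(g,z)$ of (1). We measure mis-specification by
$$\omega=\max_j\min_{g\in\mathcal H_p}\|g\circ f_j-\mathrm{id}\|,$$
which is zero when the hypothesis class contains the true functions.

**Theorem 3.5.** *Always $\hat\rho\le\sigma+\omega$. For a $p$-resilient design and $\delta>0$, there are constants $c,C>0$, independent of $N$, such that the following holds with probability $1-o(1)$ for every noise vector and every optimal solution of (1).*

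*(a) There is a function $h$ with $h'\ge c$ such that all but $\delta N$ items satisfy*
$$|z_i-h(x_i)|\le C(\sigma+\hat\rho).$$
*If $p=2$ and the true functions are linear, then $h$ is linear.*

*(b) For every $n$, the top $n$ items under $z$ miss at most $\big(2\delta+C(\sigma+\hat\rho)\big)N$ of the true top $n$.*

The proof is in Appendix A.2. Linear dependence on $\sigma$ is the best one can expect. Even when all scoring functions are known, a shift of $x_i$ by $\sigma$ can be hidden in the noise.

### 3.3 A Sharp Threshold for Regular Assignments

An assignment is *$(d,k)$-regular* if every item has exactly $d$ reviewers and every reviewer has exactly $k$ items.

**Theorem 3.6.** *Let $p\ge2$.*

*(a) If $d(k-p)\le k$, no $(d,k)$-regular design is $p$-resilient.*

*(b) If $d(k-p)>k$, every $0$-expanding $(d,k)$-regular design with few short cycles is $p$-resilient. One such design contains all but an $o(1)$ fraction of the $(d,k)$-regular assignments.*

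The proof is in Appendix A.3. The threshold can be written as $dN>N+pM$: there must be more reviews than unknowns. For linear scoring functions, the smallest resilient pairs $(d,k)$ are $(2,5)$, $(3,4)$ and $(4,3)$.

Strictly below the threshold, the proof gives an exact fit with constant misalignment, even for identity scoring functions and no noise. At equality it may use mis-specified quadratic functions and discard $o(N)$ items. The theorem therefore does not exclude noiseless recovery from complete, well-specified data at equality.

## 4 Connection to Other Problems

### 4.1 Affine Rigidity

Noiseless linear calibration is the one-dimensional case of affine rigidity, studied by Gortler, Gotsman, Liu and Thurston [6]. For generic qualities it is characterized by a counting theorem of Whiteley [14]. These are statements about rank, and they give no size-independent control of errors.

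For bar frameworks, Lew, Nevo, Peled and Raz [8] construct graphs whose stiffness matrix has a uniform spectral gap at a suitably chosen embedding. In calibration the embedding is the vector of qualities, which cannot be chosen. Each reviewer also has a different, unknown space of possible scales.

### 4.2 List Decoding of Reed–Solomon Codes

When the true scoring functions are linear, an exact fit is a collection of polynomials that agree at prescribed points. Such collections are the obstructions to list decoding. We use the rank theorem of Brakensiek, Gopi and Makam [3], in the form given by Alrabiah, Guruswami and Li [1].

Guo and Zhang [7], and then [1], combine combinatorial slack with fresh random evaluation points to obtain very small failure probabilities. Our hold-out argument follows that idea. Here agreement is only approximate, the number of functions grows with $N$, and the functions need not be polynomials.

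To pass from rank to singular values, we adapt an argument of Lück [9]: a lower bound on a determinant limits the number of small singular values. The rounding step uses the standard randomly shifted grid, as in [2].

## 5 Conclusion

For bounded loads, random qualities and analytic scoring functions, resilience of calibration is governed by a surplus of constraints over parameters. The criterion is exact for designs with few short cycles or at most two reviews per item, and within one parameter for all others. Whether $p$-expansion suffices for every design remains open. So does the best dependence of the constants on $\delta$, which matters for predictions at practical noise levels.

## Appendix A: Missing Proofs

Constants may depend on $d,k,p,\mathcal F,Y,\kappa,\Lambda$ and on the parameters named in each statement. They never depend on $N$ or on the choice of the $f_j$. We take $N$ sufficiently large throughout.

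### A.1 Proof of Theorem 3.2

Let $W_j=\{g\circ f_j:\deg g<p\}$. Since $f_j'(0)>0$, this space has a unique basis with
$$w_{j,r}(t)=t^r+O(t^p)\quad\text{as }t\to0,\qquad 0\le r<p. \tag{2}$$
The basis depends continuously on the parameter of $f_j$, so the norms $\|w_{j,r}\|$ are uniformly bounded.

A *cluster* $P$ is a nonempty connected set of reviewers. Its *representative* is its first reviewer, whose space and basis we denote by $W_P$ and $w_{P,r}$. A collection $\mathcal Q$ of disjoint clusters is *$p$-connected through* an item set $S$ if
$$e_S(\mathcal G)\ge p(|\mathcal G|-1)$$
for every partition $\mathcal G$ of $\bigcup\mathcal Q$ into unions of these clusters.

Identify $h=(h_P)\in\prod_{P\in\mathcal Q}W_P$ with its vector of coordinates in the bases (2). Define a matrix $A_S(x)$ acting on these vectors as follows. If $i\in S$ meets the clusters $P_1,\dots,P_c$, listed in a fixed order, it contributes the rows
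$$h\mapsto h_{P_1}(x_i)-h_{P_a}(x_i),\qquad 2\le a\le c.$$
Let $A^0_S(x)$ be the same matrix with each $w_{P,r}(t)$ replaced by $t^r$.

**Rank theorem** ([3]; [1, Theorem 2.11]). *Suppose that $|\mathcal Q|\ge2$ and $\mathcal Q$ is $p$-connected through $S$. Then $A^0_S$, with the columns of the last cluster removed, has full column rank over the field of rational functions in $x$.*

The cited statement is over finite fields. It implies the statement over $\mathbb Q$, since every minor is an integer polynomial.

#### Analytic estimates

Let $\mathcal E$ be the set of functions $\Phi(\phi_1(t),\dots,\phi_d(t))$, where $\phi_1,\dots,\phi_d\in\mathcal F$ and $\Phi$ is a real polynomial of degree at most $dp$. It contains every difference of a function in $W_j$ and a function in $W_{j'}$. The next lemma collects standard inequalities of Markov and Remez type.

**Lemma A.1.** *There are $B\ge1$ and $\alpha\in(0,1]$ such that every nonzero $F\in\mathcal E$ satisfies:*

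*(i) $\|F^{(r)}\|\le B\|F\|$ for $r\le dp$;*

*(ii) $\Pr[\,|F(x_i)|\le u\|F\|\,]\le Bu^\alpha$ for all $i$ and $u>0$;*

*(iii) $\mathbb E|F(x_i)|^{-\alpha/2}\le B\|F\|^{-\alpha/2}$ for all $i$.*

*Proof.* By homogeneity, restrict the coefficients of $\Phi$ to the unit sphere. Then $F$ is jointly analytic in $t$ and in a parameter ranging over a compact set. The ring of analytic germs at any point is Noetherian. So near each point, some $t$-derivative of $F$ is a combination of lower $t$-derivatives with analytic coefficients. Differentiating gives such a relation for every higher order. By compactness, there are uniform $m>dp$ and $C$ with
$$|F^{(m)}(t)|\le CJ(t),\qquad J(t)=\big|(F(t),\dots,F^{(m-1)}(t))\big|_2 .$$

By Grönwall's inequality, all values of $J$ on $[0,1]$ are within a constant factor of each other. Rescale $F$ so that $J(0)=1$. All derivatives of order at most $m$ are now bounded. Hence $[0,1]$ splits into boundedly many intervals, on each of which some $|F^{(r)}|$ with $r<m$ is bounded below by a positive constant.

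On such an interval, the set $\{|F|\le u\}$ is empty for small $u$ if $r=0$. If $r\ge1$, it has measure $O(u^{1/r})$ by the sublevel set estimate [4]. Its total measure is therefore $O(u^{1/m})$. In particular, $\|F\|$ is bounded below by a positive constant, as well as above. This proves (i) and (ii) with $\alpha=1/m$. Integrating (ii) gives (iii) after enlarging $B$. ∎

**Lemma A.2 (Few small singular values).** *For all $K,\varepsilon>0$ there is $\lambda\in(0,1)$ with the following property. Fix $\mathcal Q$, with $|\mathcal Q|\ge2$, that is $p$-connected through $S$. With probability at least $1-e^{-KN}$, the matrix $A_S^\top A_S$ has at most $p+\varepsilon N$ eigenvalues below $\lambda^2$.*

*Proof.* By the rank theorem, $A_S^0$ has a minor $\Delta^0$ of order $p(|\mathcal Q|-1)$ that is a nonzero integer polynomial. It has degree at most $dp$ in each variable. It is homogeneous, because every column is homogeneous.

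Let $A'$ be the corresponding square submatrix of $A_S$, and let $\Delta=\det A'$. Expand $\Delta$ multilinearly in the columns. By (2), its Taylor series at $0$ equals $\Delta^0$ plus terms of higher total degree. Thus $|\partial^a\Delta(0)|\ge1$ for some multi-index $a$ with all $a_i\le dp$.

The variable $x_i$ occurs in at most $d-1$ rows, through at most $d$ scoring functions. So if we differentiate $\Delta$ in the other variables and then fix them, the resulting function of $x_i$ lies in $\mathcal E$. Applying Lemma A.1(i) one variable at a time gives a point $x^*\in[0,1]^N$ with $|\Delta(x^*)|\ge B^{-N}$.

By Lemma A.1(iii), integrating $|\Delta|^{-\alpha/2}$ over $x_i$ gives at most $B$ times its value at $x_i=x_i^*$. Doing this for each variable gives
$$\mathbb E|\Delta(x)|^{-\alpha/2}\le B^N|\Delta(x^*)|^{-\alpha/2}\le B^{2N}.$$
By Markov's inequality, there is a constant $K_1$ such that $|\Delta(x)|\ge e^{-K_1N}$ with probability at least $1-e^{-KN}$.

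The matrix $A'$ has $O(N)$ nonzero entries, all bounded. Since $s\le e^{s^2}$, the product of any subset of its singular values is at most $e^{CN}$. If $n$ singular values are below $\lambda$, then $e^{-K_1N}\le\lambda^ne^{CN}$. For small enough $\lambda$, this forces $n\le\varepsilon N$. Hence $|A_Sh|_2\ge\lambda|h|_2$ on a subspace of codimension at most $p+\varepsilon N$, and the min-max principle finishes the proof. ∎

#### Held-out items

A *hold-out triple* $(\mathcal Q,S,R)$ consists of a collection of disjoint clusters and two disjoint item sets, such that $\mathcal Q$ is $p$-connected through $S$ and every $i\in R$ meets at least two clusters of $\mathcal Q$. For $i\in R$, write $F_i^h=h_{P_1}-h_{P_2}$, where $P_1,P_2$ are the first two clusters meeting $i$.

**Lemma A.3.** *For every $\gamma>0$ there is $\tau>0$ such that the following holds with probability at least $1-e^{-N}$. There are no hold-out triple with $|R|\ge\gamma N$ and vector $h\in\prod_{P\in\mathcal Q}W_P$ satisfying*
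$$|A_Sh|_\infty\le\tau,\qquad\text{and}\qquad \|F_i^h\|\ge1,\ \ |F_i^h(x_i)|\le\tau\ \text{ for all }i\in R. \tag{3}$$

*Proof.* A collection of disjoint clusters is determined by its union and by the set of review-graph edges inside its clusters. So there are at most $2^{dN}2^{d^2N}3^N=:e^{K_0N}$ triples. Put $K=K_0+2$. It suffices to show that, for a fixed triple, (3) has a solution with probability at most $2e^{-KN}$.

*Step 1: reduction to a small subspace.* Apply Lemma A.2 with $\varepsilon=\alpha\gamma/(16(1+pd))$. Condition on values $(x_i)_{i\in S}$ for which its conclusion holds. Call a cluster *large* if it has more than $1/\varepsilon$ reviewers. There are at most $\varepsilon dN$ large clusters.

Let $U$ be spanned by the eigenvectors of $A_S^\top A_S$ with eigenvalue below $\lambda^2$, together with all coordinate vectors of large clusters. Then $U$ does not depend on $(x_i)_{i\in R}$, and
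$$\dim U\le p+\varepsilon N+p\varepsilon dN\le D:=\alpha|R|/8 .$$

Suppose that $h$ satisfies (3). Project $h$ onto those eigenvectors, and then restore its coordinates on the large clusters. This gives $u\in U$ that agrees with $h$ on large clusters and satisfies $|h-u|_2\le\tau\sqrt{dN}/\lambda$. Every other cluster meets at most $k/\varepsilon$ items, so
$$\sum_{i\in R}\|F_i^h-F_i^u\|^2=O(\tau^2N).$$
Therefore $\|F_i^h-F_i^u\|\le C_1\tau$ for at least half of the items in $R$, where $C_1$ does not depend on $\tau$.

Let $n\ge B$ be an integer to be chosen, and set $\tau=1/(2n(C_1+1))$. These items then satisfy
$$\|F_i^u\|\ge1/2,\qquad |F_i^u(x_i)|\le\|F_i^u\|/n. \tag{4}$$

*Step 2: discretization.* Let $\Gamma=\{0,1/n,\dots,1\}$, and let $\hat x_i\in\Gamma$ be nearest to $x_i$. By Lemma A.1(i), $\|F\|\le2\max_\Gamma|F|$ for $F\in\mathcal E$. Define
$$Z_i(u)=\Big\{t\in\Gamma:\ |F_i^u(t)|<\tfrac{5B}{n}\max_\Gamma|F_i^u|\Big\}.$$
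Condition (4) gives $|F_i^u(\hat x_i)|\le2B\|F_i^u\|/n$, and hence $\hat x_i\in Z_i(u)$.

In the other direction, $\hat x_i\in Z_i(u)$ implies that $F_i^u\ne0$ and $|F_i^u(x_i)|\le6B\|F_i^u\|/n$. For fixed $u$, these events are independent over $i\in R$. Each has probability $O(n^{-\alpha})$ by Lemma A.1(ii). The probability that at least half of them occur is thus at most $(C_2n^{-\alpha/2})^{|R|}$.

*Step 3: counting.* The tuple $(Z_i(u))_{i\in R}$ is determined by the signs of the $m=2|R|(n+1)^2$ linear forms
$$u\mapsto F_i^u(t)\pm\tfrac{5B}{n}F_i^u(t'),\qquad i\in R,\ \ t,t'\in\Gamma .$$
An arrangement of $m$ hyperplanes in dimension at most $D$ has at most $\sum_{l\le D}2^l\binom ml\le(2em/D)^D$ faces. So there are at most $(C_3n^{\alpha/4})^{|R|}$ such tuples as $u$ ranges over $U$.

The conditional probability that (3) has a solution is therefore at most $(C_2C_3n^{-\alpha/4})^{|R|}$. The constants $C_2,C_3$ do not depend on $n$, so this is below $e^{-KN}$ for a large constant $n$. ∎

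The next lemma produces hold-out triples. It is the only step of the sufficiency proof that uses expansion.

**Lemma A.4.** *Suppose that the design is $(p+1)$-expanding, or that it is $p$-expanding and has few short cycles or $d=2$. For every $\delta>0$ there are $\varepsilon,\gamma>0$ with the following property. Let $\mathcal Q_0$ partition the reviewers into clusters of size less than $(1-\delta)M$, and let $T$ be a set of at least $(1-\varepsilon)N$ items. Then there is a hold-out triple with $\mathcal Q\subseteq\mathcal Q_0$, $S\cup R=T$ and $|R|\ge\gamma N$.*

*Proof.* Put $q=p+1$ in the first case and $q=p$ otherwise. We may assume $\delta\le1/3$. Let $\eta_1\le1$ be a constant of $q$-expansion for $\delta$. Let $\eta_2\le\eta_1$ be one for $\delta'=\eta_1/(10d^2k)$. Set $\varepsilon=\eta_2/(10d)$ and $\ell=\lceil d/\varepsilon\rceil$.

We repeatedly use the following identity. If one part of a partition is replaced by a partition $\mathcal G$ of that part, then $e_T$ increases by exactly $e_T(\mathcal G)$. The same holds for every other item set.

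*Step 1: choosing the clusters.* Consider the coarsenings $\mathcal P$ of $\mathcal Q_0$ that have a part $G$ with $|G|>M/2$. Choose one that minimizes
$$\Psi(\mathcal P)=e_T(\mathcal P)-q(|\mathcal P|-1)-\varepsilon(M-|G|).$$
The one-part partition has $\Psi=0$. Hence
$$s_q(\mathcal P)\le\varepsilon M+d\varepsilon N\le\eta_2N/5.$$
Expansion now gives $M-|G|\le\delta'M\le\eta_1N/(10dk)$. Let $\mathcal Q$ consist of the clusters inside $G$.

*Step 2: choosing the items.* Since $e(\mathcal Q_0)\ge\eta_1N$, at least $\eta_1N/d$ items meet two or more clusters. Discard those outside $T$ and those with a reviewer outside $G$. Each rule discards at most $\eta_1N/(10d)$ items. If the design has few short cycles, also discard the $o(N)$ items whose ball of radius $2\ell$ is not a tree.

At least $\eta_1N/(2d)$ items remain. Degrees are bounded, so we can greedily choose among them a set $R$ with pairwise distances greater than $4\ell$ and $\gamma N\le|R|\le\varepsilon N$, for a constant $\gamma>0$. Put $S=T\setminus R$. It remains to show that $\mathcal Q$ is $p$-connected through $S$.

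*Step 3: localizing a violation.* Suppose that a partition $\mathcal G$ of $G$ into unions of clusters has $e_S(\mathcal G)<p(|\mathcal G|-1)$. Splitting a part into its connected components changes no $c_i$, so we may assume that all parts are connected. Replace $G$ by $\mathcal G$ in $\mathcal P$ to obtain $\mathcal P'$. Since $N-|S|\le2\varepsilon N$,
$$s_q(\mathcal P')\le s_p(\mathcal P')\le s_q(\mathcal P)+(|\mathcal P|-1)+2d\varepsilon N<\eta_1N.$$
So $\mathcal P'$ has a part $G_0$ of size at least $2M/3$, and this part belongs to $\mathcal G$.

Link two parts of $\mathcal G\setminus\{G_0\}$ if they meet a common item of $S$. For a component $X$ of this relation, let $|X|$ be its number of parts and $v(X)$ its number of reviewers. Let $\mathcal G_X$ partition $G$ into the parts of $X$ and one remaining part, which contains $G_0$.

An item of $S$ meets at most one component, so $e_S(\mathcal G)=\sum_Xe_S(\mathcal G_X)$. Hence some component satisfies $e_S(\mathcal G_X)\le p|X|-1$. On the other hand, replacing $G$ by $\mathcal G_X$ gives a partition that is admissible in Step 1. Minimality of $\Psi$ therefore gives $e_T(\mathcal G_X)\ge q|X|+\varepsilon v(X)$. Subtracting,
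$$e_R(\mathcal G_X)\ge(q-p)|X|+1+\varepsilon v(X). \tag{5}$$

*Step 4: contradicting (5).* Only items meeting $X$ contribute to the left side, and the reviewers of $X$ form a connected set.

Suppose that $v(X)\ge\ell$. Each item of $R$ meeting $X$ then has at least $\ell$ reviewers of $X$ within distance $2\ell$. These balls are disjoint. Thus $e_R(\mathcal G_X)\le dv(X)/\ell\le\varepsilon v(X)$, contrary to (5).

Suppose instead that $v(X)<\ell$. Then exactly one item $i\in R$ meets $X$. If it meets $a$ parts of $X$, then
$$\min(a,d-1)\ge e_R(\mathcal G_X)>(q-p)|X|+1.$$
This is impossible if $q=p+1$ or $d=2$. In the remaining case, $a\ge2$, and $X$ and all its items lie in a ball around $i$ that is a tree.

Deleting $i$ splits this tree into branches, each rooted at a reviewer of $i$. Color every branch by the part of $\mathcal G$ containing its root. A connected part can pass between two branches only if it contains both roots. So each part of $X$ has a single color. Parts linked by an item of $S$ have the same color, because $i\notin S$. Hence all of $X$ has one color. But two distinct parts meeting $i$ have different colors, a contradiction. ∎

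#### Rounding a fit

**Lemma A.5.** *For all $\varepsilon>0$ and $L\ge1$ there is $C$ with the following property. Given $h_j\in W_j$ and $\rho>0$, there are $r\in[\rho,C\rho]$ and a partition of the reviewers into clusters such that:*

*(i) $\|h_j-h_{j'}\|\le r$ within each cluster;*

*(ii) for all but $\varepsilon N$ items, any two reviewers of the item in different clusters satisfy $\|h_j-h_{j'}\|\ge Lr$.*

*Proof.* Let $n=\lceil B\rceil$, and let $v_j\in\mathbb R^{n+1}$ list the values of $h_j$ on $\{0,1/n,\dots,1\}$. By Lemma A.1(i),
$$|v_j-v_{j'}|_\infty\le\|h_j-h_{j'}\|\le2|v_j-v_{j'}|_\infty .$$
Choose $r$ uniformly from $\{2\rho,4\rho,\dots,2^m\rho\}$. Group the $v_j$ by the cells of a uniformly shifted cubic grid of side $r/2$, and split each group of reviewers into connected components. Property (i) holds.

Consider adjacent reviewers with $\|h_j-h_{j'}\|=D$. Given $r$, they are separated with probability at most $\min(1,2(n+1)D/r)$. Summing over the scales $r>D/L$, they violate (ii) with probability at most $(\log_2(2(n+1)L)+3)/m$. Each item involves at most $d^2$ pairs. For a large constant $m$, the expected number of exceptional items is at most $\varepsilon N$, so some outcome satisfies (ii). ∎

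#### Proof of Sufficiency

Given $\delta$, take $\varepsilon,\gamma$ from Lemma A.4 and $\tau$ from Lemma A.3. Work on the event of Lemma A.3, which depends only on the qualities. Set $\eta=\varepsilon/2$.

Take any noise vector and any fit for which all but $\eta N$ reviews are $\rho$-good. First let $\rho>0$. Every good review satisfies
$$|h_j(x_i)-z_i|\le\rho':=\Big(1+\Lambda\sup_{f\in\mathcal F}\|f'\|\Big)\rho. \tag{6}$$
Apply Lemma A.5 with $\varepsilon/2$, $L=2+4/\tau$ and $\rho'$. We obtain a partition $\mathcal Q_0$ and a radius $r$ with $\rho'\le r=O(\rho)$. If some cluster has at least $(1-\delta)M$ reviewers, we are done.

Otherwise, let $T$ be the set of items that satisfy Lemma A.5(ii) and have only good reviews. Then $|T|\ge(1-\varepsilon)N$, and Lemma A.4 gives a hold-out triple $(\mathcal Q,S,R)$.

Let $h_P$ be the scale of the representative of $P$. If distinct clusters $P,P'$ meet an item $i\in T$, then
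$$|h_P(x_i)-h_{P'}(x_i)|\le2r+2\rho'\le4r,\qquad \|h_P-h_{P'}\|\ge(L-2)r=4r/\tau .$$
So the vector $\big(\tau h_P/(4r)\big)_{P\in\mathcal Q}$ satisfies (3), a contradiction.

The case $\rho=0$ follows by letting $\rho\downarrow0$, since there are finitely many sets of reviewers. This proves (c) and the "if" part of (b). ∎

#### Proof of Necessity

Suppose that the design is not $p$-expanding. Then there are $\delta>0$ and a sequence of assignments, with $N\to\infty$, having partitions $\mathcal P$ such that $s_p(\mathcal P)\le o(N)$ and all parts are smaller than $(1-\delta)M$. Splitting parts into connected components preserves both properties, so assume that the parts are clusters.

Take uniform qualities, no noise, $\mathcal F=\{t+\theta t^2:\theta\in[0,1]\}$, $Y=[0,2]$ and $\Lambda=2$. The matrix $A^0_{[N]}(x)$ for $\mathcal P$ has $e(\mathcal P)$ rows and $p|\mathcal P|$ columns. Its nullity almost surely equals a deterministic number $\nu$. After passing to a subsequence, one of two cases holds.

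*Case 1: $\nu\ge cN$ for some $c>0$.* Let every $f_j$ be the identity. Fix $\lfloor\nu/(2p)\rfloor$ parts. The kernel vectors that vanish on these parts form a space of dimension at least $\nu/2$. Let $u=(u_P)$ be a vertex of the intersection of this space with the cube $[-1,1]^{p|\mathcal P|}$. At least $\nu/2$ of its coordinates equal $\pm1$, and they belong to at least $\nu/(2p)$ parts.

Give every reviewer in $P$ the correction $\mathrm{id}+\beta u_P$, where $\beta=\beta(p)>0$ is small enough that these lie in $\mathcal H_p$. The corrected scores agree on every item, so they define an exact fit. Linearly many reviewers have $h_j=\mathrm{id}$, and linearly many have $\|h_j-\mathrm{id}\|$ bounded below by a positive constant. Definition 2.1 fails with $\rho=0$ and a sufficiently small exceptional fraction.

*Case 2: $\nu=o(N)$.* The number of rows exceeds the rank by $s_p(\mathcal P)-p+\nu\le o(N)$. Fix a row basis over the field of rational functions, and discard the $o(N)$ items that own a row outside it. For the remaining set $S$, the matrix $A^0_S(x)$ almost surely has full row rank.

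Give all reviewers in the $a$-th part the scoring function $t+a\theta t^2$, where $0\le\theta\le1/M$. Agreement of the corrected scores on $S$ is a homogeneous linear system in the coefficients of corrections $(g_P)$. At $\theta=0$ its matrix is $A^0_S(x)$, and taking every $g_P=\mathrm{id}$ solves it.

By full row rank, the orthogonal projection onto the kernel is continuous in $\theta$ near $0$. Almost surely, the system therefore has a solution with all $g_P\in\mathcal H_p$ for every sufficiently small $\theta$. For each assignment, fix a deterministic $\theta>0$ for which such a solution exists with probability at least $1/2$.

The scale of the $a$-th part is $g_P(t+a\theta t^2)$. This is a nonconstant polynomial that is symmetric about $t=-1/(2a\theta)$. A polynomial with two distinct axes of symmetry is periodic and hence constant. So different parts have different scales. All but $o(N)$ reviews are $0$-good, yet no $(1-\delta)M$ reviewers share a scale. Definition 2.1 fails again, which proves (a) and completes (b). ∎

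### A.2 Proof of Theorem 3.5

Take $z=x$ and corrections attaining the minima in the definition of $\omega$. Each residual is then at most $|\xi_{ij}|+\omega$ in absolute value. Optimality and the triangle inequality give $\hat\rho\le\sigma+\omega$.

For (a), apply Definition 2.1 with $\delta/(2dk)$ in place of $\delta$. We may assume $\eta\le\delta/2$. Put $\rho=(\sigma+\hat\rho)\sqrt{2d/\eta}$. There are at most $dN$ reviews, so by Markov's inequality all but $\eta N$ of them are $\rho$-good.

Let $h$ be the scale of any reviewer in the resulting aligned set. Then $h'\ge c:=\min\partial_tf/\Lambda$, and $h$ is linear if $p=2$ and the true functions are linear. At most $\delta N$ items have a review that is not good or a reviewer outside the aligned set. For every other item, (6) gives $|z_i-h(x_i)|=O(\rho)$.

For (b), part (a) gives $D=O(\sigma+\hat\rho)$ such that any two non-exceptional items with $x_i-x_{i'}>D$ satisfy $z_i>z_{i'}$. Let $t$ be the $n$-th largest quality. There are equally many missed items and wrongly selected items. If every wrongly selected item is exceptional, at most $\delta N$ items are missed.

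Otherwise, some non-exceptional item of quality at most $t$ is selected. Every non-exceptional missed item then has quality in $[t,t+D]$. By Hoeffding's inequality on a fixed fine grid, with probability $1-o(1)$ every interval $I$ contains at most $(\kappa|I|+\delta)N$ qualities. So at most $(2\delta+\kappa D)N$ items are missed. ∎

### A.3 Proof of Theorem 3.6

**Part (a).** Here $M=dN/k$. The partition into single reviewers has
$$s_p=(d-1)N-p(M-1)=\frac{d(k-p)-k}{k}\,N+p\le p .$$
So the design is not $p$-expanding, and Theorem 3.2(a) applies. If $d(k-p)<k$, then $\nu\ge pM-(d-1)N\ge N/k$, so Case 1 of the necessity proof holds.

**Part (b), deterministic designs.** Put $\mu=k(d-1)/d$. The hypothesis says that $\mu>p$. Given a partition $\mathcal P$, first split its parts into connected components. Next, split into single reviewers every part that forms a tree together with its items. Call the result $\mathcal P'$.

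The first operation leaves $e$ unchanged. Splitting a tree part $P$ increases both $e$ and the number of parts by $|P|-1$. Since $\mu>1$,
$$e(\mathcal P)-\mu|\mathcal P|\ge e(\mathcal P')-\mu|\mathcal P'|.$$

Every non-singleton part of $\mathcal P'$ contains a cycle. For any $\ell$, it therefore has more than $\ell$ reviewers or contains a cycle of length at most $2\ell$. As there are few short cycles, there are $o(N)$ such parts.

An item that meets $a$ singleton parts contributes at least $a$ to $e(\mathcal P')$ if $a<d$, and it contributes $d-1$ if $a=d$. In both cases this is at least $a(d-1)/d$. Summing over items shows that $e(\mathcal P')$ is at least $\mu$ times the number of singleton parts. Hence $\mu|\mathcal P|\le e(\mathcal P)+o(N)$, and
$$s_p(\mathcal P)\ge(1-p/\mu)\,e(\mathcal P)-o(N).$$
So $0$-expansion implies $p$-expansion, and Theorem 3.2(b) applies.

**Part (b), random assignments.** Match the $dN$ review slots of the items uniformly at random with those of the reviewers. The result is simple with probability bounded away from zero, and it is uniform conditional on being simple. The expected number of cycles of each fixed length is bounded [15]. It remains to check $0$-expansion.

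Fix $\delta\le1/3$. Suppose that a partition with all parts smaller than $(1-\delta)M$ has $e(\mathcal P)<\eta N$. Some union $U$ of its parts has size $aM$ with $a\in[\delta,1-\delta]$. Let $V$ be the set of items all of whose reviewers lie in $U$. Fewer than $\eta N$ items meet both $U$ and its complement, so $(a-\eta)N\le|V|\le aN$.

Let $H$ be the binary entropy in natural units. For given sizes, the expected number of such pairs $(U,V)$ is at most
$$\binom{M}{|U|}\binom{N}{|V|}\frac{\binom{k|U|}{d|V|}}{\binom{dN}{d|V|}}\le\exp\Big(\big(M+N-dN\big)H(a)+\zeta(\eta)N+o(N)\Big),$$
where $\zeta(\eta)\to0$ as $\eta\to0$. We have $dN>N+pM>N+M$ and $H(a)\ge H(\delta)$. For small $\eta$ the bound is therefore exponentially small, even after summing over the $O(N^2)$ possible sizes.

Thus the expansion condition for each fixed $\delta$, and the short-cycle condition for each fixed $\ell$, hold with probability $1-o(1)$. Letting $\delta\to0$ and $\ell\to\infty$ slowly with $N$ gives a $0$-expanding design with few short cycles that contains all but an $o(1)$ fraction of the regular assignments. ∎
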